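\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\ci}[3]{[#1 \indep #2 \mid #3]}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\iv}[2]{\langle #1,#2\rangle}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Mid}{Mid}
\DeclareMathOperator{\At}{At}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Undecidability of inference rules for maxoids}
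\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maxoids are the conditional independence structures which $C^\ast$-separation assigns to max-linear Bayesian networks. We prove that no algorithm decides whether a given inference rule holds in all maxoids, and that the valid rules have no complete effective axiomatization. The same holds for the distributions of these networks and for their discrete counterparts, including conjunctive Bayesian networks. For maxoids the problem becomes decidable when the number of tied critical paths is bounded, and on a fixed ground set it is coNP-complete.
\end{abstract}

\section{Introduction}

Graphical models are useful largely because their conditional independence (CI) statements can be read off a graph and obey rules by which known statements yield new ones. Determining these rules is one of the oldest problems of the subject. Pearl and Paz~\cite{PearlPaz} solved it for undirected graphs, whose separation relations are characterized by five axioms. We consider the problem for a class of directed models from extreme value theory and show that there it has no effective solution.

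A \emph{max-linear Bayesian network} (MLBN)~\cite{GK} on a directed acyclic graph (DAG) $\cg$ with real edge weights $C=(c_{ij})$ is a random vector defined by
\begin{equation}\label{eq:mlbn}
X_j=\bigvee_{i\in\pa(j)}\mathrm{e}^{c_{ij}}X_i\vee Z_j ,
\end{equation}
where $\vee$ is the maximum and the \emph{innovations} $Z_j\ge0$ are independent. An innovation acts on a descendant only through the directed paths of maximal weight, the \emph{critical paths}. Am\'endola, Kl\"uppelberg, Lauritzen and Tran~\cite{AKLT} turned this observation into the $C^\ast$-separation criterion, and proposed to study the resulting CI structures in analogy with gaussoids. Boege, Ferry, Hollering and Nowell~\cite{BFHN} took up this proposal. They call the set of $C^\ast$-separations of $(\cg,C)$ a \emph{maxoid} and organize the maxoids of $\cg$ into a polyhedral fan. Its open maximal cones consist of the \emph{generic} weights, for which critical paths are unique. They also give an algorithm for CI implication on a fixed ground set and prove several closure properties of maxoids.

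A closure property such as Intersection,
\[
\ci{I}{J}{KL}\wedge\ci{I}{K}{JL}\implies\ci{I}{JK}{L},
\]
speaks about all disjoint sets of nodes in all weighted DAGs. We call an assertion of this form an \emph{inference rule}. A computation on a fixed ground set can refute a rule but does not prove it, so each rule in \cite{BFHN} needs its own graphical argument. One would like to have a complete list of rules, or at least a bound on the size of the DAGs that have to be examined. Our main result is that neither exists.

\begin{theorem*}
It is undecidable whether an inference rule is valid for all maxoids. The valid rules are not recursively enumerable, and the size of a smallest counterexample has no computable bound. Undecidability and non-enumerability also hold for the distributions of MLBNs with atom-free innovations of full support, and for the discrete max-linear models with any fixed number $k\ge2$ of states. All of this remains true if every edge weight is required to be zero.
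\end{theorem*}

Networks in which all paths are critical are the max-weighted models of~\cite{GKO}. The discrete models are those of Hollering and Sullivant~\cite{HS}; for $k=2$ they are, after exchanging the two states, the conjunctive Bayesian networks of~\cite{BES}.

The closest earlier results concern the class of \emph{all} discrete distributions. Studen\'y~\cite{Studeny} showed that its rules have no finite basis. C.~T.~Li~\cite{Li} and K\"uhne and Yashfe~\cite{KY} showed that they are undecidable, and Li~\cite{LiPair} extended this to premises given by two DAGs. These results do not pass to subclasses. The constructions in \cite{Li,KY} rest on triples of pairwise independent variables any two of which determine the third, and the Composition property of maxoids excludes such triples. We know of no earlier graphical separation criterion whose valid rules were shown to be undecidable.

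Our proof is a reduction from a tiling problem, a classical method going back to Wang; see~\cite{vEB}. If two paths are tied, then a node on either of them blocks both. A CI statement can therefore demand that a path of length two be completed to a square, and such squares assemble into a grid. The difficulty is that CI statements are symmetric and only require that \emph{some} node of a given set lie on a critical path. A counterexample could thus evade the grid by reversing direction or by inserting long detours. We prevent this by thickening the grid with a difference set and showing that every counterexample then carries a height function.

Our second result shows that both unboundedly many ties and unboundedly large ground sets are needed.

\begin{theorem*}
Given $k$ and an inference rule, one can decide whether the rule is valid for the maxoids of all weighted DAGs with at most $k$ critical paths between any two nodes. On a ground set given as part of the input, the local, local generic, global and global generic implication problems of \cite{BFHN} are all coNP-complete.
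\end{theorem*}

Section~\ref{sec:intervals} describes $C^\ast$-separation by intervals and gives one test for dependence and one for independence. They apply to maxoids and distributions alike, so no faithfulness result is needed. Section~\ref{sec:tiling} proves the first theorem and Section~\ref{sec:decidable} the second. The appendix recalls why the tiling problem is undecidable.

\section{The Combinatorics of Critical Intervals}\label{sec:intervals}

Let $(\cg,C)$ be a weighted DAG on a finite set $V$. Every node counts as its own ancestor and descendant. If $u$ is an ancestor of $v$, let $c^\ast_{uv}$ be the largest sum of edge weights along a directed path from $u$ to $v$, with $c^\ast_{uu}=0$. Let $\cg_{uv}$ be the union of the critical paths from $u$ to $v$. Its node set is the \emph{critical interval}
\[
\iv uv=\{\,w: c^\ast_{uw}+c^\ast_{wv}=c^\ast_{uv}\,\}.
\]
The notation $\iv uv$ always presupposes that $u$ is an ancestor of $v$. We write $C=0$ if all edges have weight zero.

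\begin{definition}\label{def:sep}
Let $L\subseteq V$ and let $u,v\notin L$ be distinct nodes.
\begin{itemize}
\item A \emph{fork} between $u$ and $v$ given $L$ is a node $p$ such that $\iv pu\cup\iv pv$ is disjoint from~$L$.
\item A \emph{collision} between $u$ and $v$ given $L$ consists of nodes $p,q\notin L$ and $\ell\in L$ such that $\iv pu\cup\iv qv$ is disjoint from $L$ and $\iv p\ell\cup\iv q\ell$ meets $L$ only in $\ell$.
\end{itemize}
The \emph{maxoid} of $(\cg,C)$ is the set of statements $\ci IJL$, with $I,J,L\subseteq V$ disjoint, for which there is neither a fork nor a collision given $L$ between a node of $I$ and a node of~$J$.
\end{definition}

This rewords \cite[Definition~2.1]{BFHN}. Since $p$ and $q$ may coincide with $u$ or $v$, forks account for the connecting paths of types (a) and (b) in that definition, and collisions for types (c)--(e).

We treat three kinds of CI structures on $(\cg,C)$ at once:
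\begin{itemize}
\item[(M)] the maxoid;
\item[(C)] the set of CI statements satisfied by \eqref{eq:mlbn} for a given choice of atom-free innovations with support $[0,\infty)$;
\item[(D$_k$)] for $C=0$ and $k\ge2$, the set of CI statements satisfied by \eqref{eq:mlbn} for all choices of innovations with values in $\{0,\dots,k-1\}$.
\end{itemize}

\begin{definition}
An \emph{inference rule} on a finite set $N$ of \emph{colors} is an expression
\[
\bigwedge_{i=1}^r\ci{A_i}{B_i}{K_i}\implies\ci{A_0}{B_0}{K_0},
\]
where $A_i,B_i,K_i\subseteq N$ are disjoint for each $i$. A \emph{coloring} is a map $\chi$ from a subset of $V$ to $N$. A statement $\ci ABK$ \emph{holds} under $\chi$ in a CI structure if the structure contains $\ci{\chi^{-1}(A)}{\chi^{-1}(B)}{\chi^{-1}(K)}$. The rule \emph{fails} in the structure if, under some coloring, all premises hold and the conclusion does not. It is \emph{valid} for a class of structures if it fails in none of them.
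\end{definition}

Thus colors are variables for pairwise disjoint sets of nodes. We first show that, for maxoids, the numerical values of the weights can be discarded.

\begin{lemma}\label{lem:sub}
If $y$ is reachable from $x$ in $\cg_{uv}$, then the directed paths from $x$ to $y$ in $\cg_{uv}$ are exactly the critical paths from $x$ to $y$ in $(\cg,C)$.
\end{lemma}

\begin{proof}
Initial segments of critical paths are critical, so an edge $i\to j$ of $\cg_{uv}$ has weight $c^\ast_{uj}-c^\ast_{ui}$. Every path from $x$ to $y$ in $\cg_{uv}$ therefore has weight $c^\ast_{uy}-c^\ast_{ux}$. It is critical because $c^\ast_{ux}+c^\ast_{xy}\le c^\ast_{uy}$. Conversely, extend a critical path from $x$ to $y$ by critical paths from $u$ to $x$ and from $y$ to $v$. The result has weight $c^\ast_{uy}+c^\ast_{yv}=c^\ast_{uv}$, so it lies in $\cg_{uv}$.
\end{proof}

\begin{proposition}\label{prop:unfold}
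If a rule fails in the maxoid of $(\cg,C)$, then it fails in the maxoid of $(\cg',0)$ for a DAG $\cg'$ of one of the following forms:
\begin{enumerate}
\item disjoint copies of $\cg_{pu}$ and $\cg_{pv}$, glued at $p$;
\item disjoint copies of $\cg_{pu}$, $\cg_{p\ell}$, $\cg_{q\ell}$, $\cg_{qv}$, consecutive ones glued at $p$, $\ell$ and $q$.
\end{enumerate}
If the conclusion has an empty conditioning set, the first form suffices.
\end{proposition}

\begin{proof}
Let $\chi$ be a coloring witnessing the failure. Build $\cg'$ from a fork or collision which violates the conclusion. Let $\varphi\colon\cg'\to\cg$ send copies to originals and color $\cg'$ by $\chi\circ\varphi$. The gluing nodes are sources or sinks of $\cg'$, so every directed path stays in one piece. By Lemma~\ref{lem:sub}, $\varphi$ maps each critical interval $\iv xy$ of $(\cg',0)$ onto $\iv{\varphi(x)}{\varphi(y)}$. Hence, for any $L\subseteq V$, it maps forks and collisions given $\varphi^{-1}(L)$ between nodes of different colors to forks and collisions given $L$. So the premises hold in $\cg'$. The copy of the chosen fork or collision violates the conclusion.
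\end{proof}

For generic weights $\cg'$ is a path with at most one collider. Ties allow more counterexamples.

\begin{example}\label{ex:diamond}
Consider the rule
\[
\ci adb\wedge\ci adc\wedge\ci bca\implies\ci ad\emptyset .
\]
It fails in the diamond $a\to b\to d$, $a\to c\to d$ with $C=0$, whose maxoid is called $\mathcal M_3$ in \cite{BFHN}. It is valid for generic maxoids. Otherwise Proposition~\ref{prop:unfold} gives a counterexample on a path without colliders. Take a shortest segment from an $a$-node to a $d$-node. By the first two premises it contains a $b$-node and a $c$-node. No $a$-node lies between them, which contradicts the third premise.
\end{example}

The next two lemmas are all that we need to know about the three kinds of structures.

\begin{lemma}\label{lem:fork}
If there is a fork given $L$ between $u\in I$ and $v\in J$, then $\ci IJL$ belongs to no structure of kind \textup{(M)}, \textup{(C)} or \textup{(D$_k$)} on $(\cg,C)$. If $L=\emptyset$ and there is no such fork, it belongs to all of them.
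\end{lemma}

\begin{proof}
For (M) both claims hold by definition. If there is no fork given $\emptyset$, then $X_I$ and $X_J$ are functions of disjoint sets of innovations, which proves the second claim. Now let $p$ be a fork and let $L^+$ be the set of descendants of $p$ in $L$.

For (D$_k$), let $Z_p$ be uniform on $\{0,1\}$, put $Z_x=1$ for $x\in L^+$, and set all other innovations to $0$. Then $X_L$ is constant. No node of $L^+$ is an ancestor of $u$ or $v$, because all paths are critical. So $X_u=X_v=Z_p$.

For (C), put $Y=\log X$ and $W=\log Z$, so that $Y_x=\max_r(c^\ast_{rx}+W_r)$ over the ancestors $r$ of $x$. Number the nodes $1,\dots,n$ topologically, take $R>2\max|c^\ast_{xy}|$ and a small $\varepsilon>0$, and consider the point
\[
w_p=0,\qquad w_x=c^\ast_{px}+\varepsilon x\quad(x\in L^+),\qquad w_x=-R(n+1-x)\quad\text{otherwise}.
\]
At $W=w$ the maximum defining $Y_x$, $x\in L$, is attained only at $r=x$. For $x\in L^+$ this follows from $c^\ast_{pr}+c^\ast_{rx}\le c^\ast_{px}$ and the choice of $R$. For $x\in L\setminus L^+$, every proper ancestor $r$ has $w_r\le w_x-R$. The maximum defining $Y_u$ is attained only at $r=p$, because an ancestor $r\in L^+$ of $u$ lies outside $\iv pu$ and so has $c^\ast_{pr}+c^\ast_{ru}<c^\ast_{pu}$. The same goes for $Y_v$. These strict inequalities persist near $w$. With $U=Y_u-c^\ast_{pu}$ and $U'=Y_v-c^\ast_{pv}$, the event
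\[
E=\{\,Y_L=W_L,\ U=U'=W_p\,\}
\]
therefore has positive probability.

Let $\At(y)$ be the countable set of atoms of a regular conditional law of $U'$ given $Y_L=y$. If $U$ and $U'$ were independent given $Y_L$, the event $\{U=U'\notin\At(Y_L)\}$ would be null by Fubini's theorem. The event $\{W_p\in\At(W_L)\}$ is null because $W_p$ is atom-free and independent of $W_L$. The two events cover $E$, a contradiction.
\end{proof}

The \emph{moral graph} of a DAG joins two nodes if they are adjacent or have a common child. If each variable is a function of its parents and its own independent innovation, then separation in the moral graph implies conditional independence~\cite{LDLL}.

\begin{lemma}\label{lem:prune}
Let $C=0$ and let $I,J,L\subseteq V$ be disjoint. Call an edge $x\to w$ \emph{redundant} if $w\notin I\cup J\cup L$ and for every edge $w\to y$ there is a node $z\in L$ with $x\to z\to y$. Let $\cg'$ arise from $\cg$ by deleting some redundant edges. If $L$ separates $I$ from $J$ in the moral graph of $\cg'$, then $\ci IJL$ belongs to every structure of kind \textup{(M)}, \textup{(C)} or \textup{(D$_k$)} on $(\cg,0)$.
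\end{lemma}

\begin{proof}
Suppose that a directed path ends in $I\cup J\cup L$ and uses a redundant edge $x\to w$. Then it continues with an edge $w\to y$, and we may reroute it by replacing $w$ with a node $z\in L$.

Rerouting decreases the number of nodes outside $L$ on the path, so repeating it leads to a path in $\cg'$. Hence every node of $I\cup J\cup L$ has the same ancestors in $\cg$ and $\cg'$. Since $X_v$ is the maximum of the innovations of the ancestors of $v$, both DAGs define the same vector $X_{I\cup J\cup L}$. This proves the claim for (C) and (D$_k$).

For (M), suppose that a fork or collision joins $I$ and $J$, and pick a directed path through each of its intervals. None of these paths can be rerouted, since its interval would then contain a node of $L$ other than its last node. So all of them lie in $\cg'$. Concatenating them, and skipping $\ell$ in the case of a collision, gives a walk from $I$ to $J$ in the moral graph of $\cg'$ which avoids $L$. This is a contradiction.
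\end{proof}

\section{The Tiling Rule}\label{sec:tiling}

A \emph{tile system} $\ct$ consists of a finite set $T$ of tiles, relations $R_h,R_v\subseteq T^2$ and two tiles $\tau_0,\tau_1$. A \emph{solution} is a map $f\colon\{0,\dots,m\}\times\{0,\dots,n\}\to T$ with $m+n\ge2$, $f(0,0)=\tau_0$ and $f(m,n)=\tau_1$, such that
\[
(f(x,y),f(x+1,y))\in R_h\quad\text{and}\quad(f(x,y),f(x,y+1))\in R_v
\]
wherever these are defined. The halting problem reduces to the existence of a solution (Lemma~\ref{lem:halting}). We construct a rule which has a counterexample exactly when $\ct$ has a solution.

We start with the thickened grid. The set $D=\{0,1,3,9\}\subseteq\ZZ_{13}$ is a difference set: its twelve differences of distinct elements are distinct. Let $\Gamma$ be the digraph on $\ZZ_4^2\times\ZZ_{13}^2$ with the \emph{horizontal} and \emph{vertical} edges
\begin{equation}\label{eq:edges}
\begin{aligned}
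(x,y,\alpha,\beta)&\to(x+1,y,\alpha',\beta)&&\text{for }\alpha'-\alpha\notin D,\\
(x,y,\alpha,\beta)&\to(x,y+1,\alpha,\beta')&&\text{for }\beta'-\beta\notin D.
\end{aligned}
\end{equation}
Its nodes are called \emph{types}. The type $(x,y,\alpha,\beta)$ has \emph{position} $(x,y)\in\ZZ_4^2$ and \emph{level} $x+y\in\ZZ_4$. Every edge raises the level by one. Put $\Mid(\gamma,\gamma'')=\{\gamma':\gamma\to\gamma'\to\gamma''\}$.

\begin{lemma}\label{lem:mid}
If $\Mid(\gamma,\gamma'')$ is non-empty, then it has at least two elements, and $\gamma$ is the only common parent of all its elements. If moreover $\gamma$ and $\gamma''$ have positions $(x,y)$ and $(x+1,y+1)$, then it has exactly two elements, with positions $(x+1,y)$ and $(x,y+1)$.
\end{lemma}

\begin{proof}
Let $\gamma=(x,y,\alpha,\beta)$. The displacements $(1,1)$, $(2,0)$ and $(0,2)$ are distinct modulo~$4$, and the last two are symmetric.

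If $\gamma''=(x+1,y+1,\alpha'',\beta'')$, the midpoints are $(x+1,y,\alpha'',\beta)$ and $(x,y+1,\alpha,\beta'')$. A common parent has position $(x,y)$. It shares its fourth coordinate with the first midpoint and its third coordinate with the second, so it equals $\gamma$.

If $\gamma''=(x+2,y,\alpha'',\beta)$, the midpoints are the types $(x+1,y,\alpha',\beta)$ with
\[
\alpha'\notin(\alpha+D)\cup(\alpha''-D).
\]
There are at least five. Vertical edges preserve the third coordinate, so a common parent has the form $(x,y,\tilde\alpha,\beta)$. Suppose $\tilde\alpha\ne\alpha$. Since the differences of $D$ are distinct, $\tilde\alpha+D$ meets $\alpha+D$ in at most one point. For the same reason a sum of two elements of $D$ determines the summands up to order, so $\tilde\alpha+D$ meets $\alpha''-D$ in at most two points. A remaining point of $\tilde\alpha+D$ gives a midpoint which is not a child of $(x,y,\tilde\alpha,\beta)$.
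\end{proof}

Fix a tile system $\ct$. Let $N$ be the set of triples $(\tau,i,\gamma)$ consisting of a tile, a \emph{stage} $i\in\{0,1,2,s,s'\}$ and a type, where $\tau=\tau_0$ if $i=0$ and $\tau=\tau_1$ if $i\in\{s,s'\}$. We make $N$ a digraph by drawing an edge $(\tau,i,\gamma)\to(\tau',i',\gamma')$ whenever both of the following hold:
\begin{itemize}
\item $\gamma\to\gamma'$ is horizontal and $(\tau,\tau')\in R_h$, or it is vertical and $(\tau,\tau')\in R_v$;
\item $(i,i')=(0,1)$, or $i\in\{1,2\}$ and $i'\in\{2,s,s'\}$.
\end{itemize}
Two colors are \emph{adjacent} if an edge joins them in either direction. Let $O$, $S$, $S'$ be the sets of colors of stage $0$, $s$, $s'$, and let $N_\gamma$ be the set of colors of type $\gamma$. For colors $a,c$ of different types let $W_{ac}$ be the set of their common children. For colors of the same type put $W_{ac}=\emptyset$.

\begin{definition}
The \emph{tiling rule} $\rho_\ct$ has the conclusion $\ci S{S'}\emptyset$ and the following premises:
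\begin{itemize}
\item[(R1)] $\ci ac{N\setminus(\{a,c\}\cup W_{ac})}$ for all distinct, non-adjacent colors $a,c$;
\item[(R2)] $\ci{N_\gamma}{N_{\gamma''}}{N\setminus(N_\gamma\cup N_{\gamma'}\cup N_{\gamma''})}$ for all paths $\gamma\to\gamma'\to\gamma''$ in $\Gamma$;
\item[(R3)] $\ci S{S'}O$.
\end{itemize}
\end{definition}

A colored node $v$ inherits a tile, a stage, a type $\gamma(v)$, a position and a level $\lambda(v)$ from its color.

\begin{proposition}\label{prop:build}
If $\ct$ has a solution, then there is a DAG $\cg$ such that $\rho_\ct$ fails in every structure of kind \textup{(M)}, \textup{(C)} or \textup{(D$_k$)} on $(\cg,0)$.
\end{proposition}

\begin{proof}
Let $f$ be a solution. A \emph{sheet} is the DAG on $\{0,\dots,m\}\times\{0,\dots,n\}\times\ZZ_{13}^2$ with the edges \eqref{eq:edges}, where $x$ and $y$ are now integers. Let $\cg$ consist of two sheets in which corresponding nodes with $(x,y)=(0,0)$ are identified. Give $(x,y,\alpha,\beta)$ the tile $f(x,y)$ and the type obtained by reducing $x,y$ modulo $4$. Its stage is $\min(x+y,2)$, except at $(m,n)$, where it is $s$ in the first sheet and $s'$ in the second. By construction:
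\begin{itemize}
\item[(i)] the coloring maps edges of $\cg$ to edges of $N$;
\item[(ii)] distinct parents of a node have different types;
\item[(iii)] if $u\to w\to v$, each element of $\Mid(\gamma(u),\gamma(v))$ is the type of a node $z$ with $u\to z\to v$.
\end{itemize}

A node of stage $0$ has descendants of stages $s$ and $s'$, so the conclusion does not hold, by Lemma~\ref{lem:fork}. The nodes of stage $0$ have no parents, so they separate the two sheets in the moral graph. Thus (R3) holds by Lemma~\ref{lem:prune}.

Consider a premise (R1) or (R2). Let $\ci IJL$ be the corresponding statement about nodes, and let $W$ be the set of nodes outside $I\cup J\cup L$. All nodes of $I$ have the same level $\lambda$, and all nodes of $W$ have level $\lambda+1$. No edge joins $I$ and $J$, by (i). Every common child of a node in $I$ and a node in $J$ lies in $W$: for (R1) this follows from (i) and (ii), and for (R2) there is no such child because the levels of $I$ and $J$ differ.

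We claim that every edge $u\to w$ from $I$ to $W$ is redundant. Let $w\to v$ be an edge. In the case of (R1), the colors $a$ and $c$ have different types, since $W\neq\emptyset$. By Lemma~\ref{lem:mid} and (iii) there is a path $u\to z\to v$ such that $\gamma(z)$ is not a child of the type of $c$. In the case of (R2) there is likewise such a path with $\gamma(z)\ne\gamma'$. In both cases $z\notin W$. As a child of $u$, the node $z$ is not in $I\cup J$ either. So $z\in L$, which proves the claim.

Delete all edges from $I$ to $W$ and let $u\in I$. The remaining children of $u$ lie in $L$. The parents of $u$ have level $\lambda-1$ and are not in $J$, so they lie in $L$ as well. A node which still shares a child with $u$ has level $\lambda$ and is not in $J$, so it lies in $I\cup L$. Hence $L$ separates $I$ from $J$ in the moral graph, and Lemma~\ref{lem:prune} applies.
\end{proof}

For the converse we have to find a grid in an arbitrary counterexample. Suppose, until the end of the proof of Proposition~\ref{prop:extract}, that $\rho_\ct$ fails under a coloring $\chi$ in a structure of one of the three kinds on $(\cg,C)$.

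By Lemma~\ref{lem:fork}, a node of stage $s$ and a node of stage $s'$ have a common ancestor, and by (R3) this ancestor is not a fork given $\chi^{-1}(O)$. So some node $e$ of stage $s$ or $s'$ has an ancestor of stage $0$. Let $o$ be the last such ancestor in a topological order. Let $P$ be the set of colored nodes of $\iv oe$, ordered by reachability in $\cg_{oe}$. This finite poset has minimum $o$ and maximum $e$, and $o$ is its only element of stage $0$.

For $u<v$ in $P$, the colored nodes of $\iv uv$ are the elements $w$ with $u\le w\le v$, by Lemma~\ref{lem:sub}. Applying Lemma~\ref{lem:fork} with $p=u$, the premises (R1) and (R2) give:
\begin{itemize}
\item[(F1)] If $a=\chi(u)$ and $c=\chi(v)$ are distinct and non-adjacent, then some element between $u$ and $v$ has a color outside $\{a,c\}\cup W_{ac}$. In particular, if $v$ covers $u$, then their colors are equal or adjacent.
\item[(F2)] If $\gamma(u)\to\gamma'\to\gamma(v)$, then some element between $u$ and $v$ has a type outside $\{\gamma(u),\gamma',\gamma(v)\}$.
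\end{itemize}

Let $Q\ni o$ be a downward closed subset of $P$. A \emph{height function} on $Q$ is a map $h\colon Q\to\ZZ_{\ge0}$ with $h(o)=0$ such that:
\begin{itemize}
\item[(H1)] $h(v)\equiv\lambda(v)-\lambda(o)\pmod4$;
\item[(H2)] if $u<v$, then $h(u)\le h(v)$, and equality implies $\chi(u)=\chi(v)$;
\item[(H3)] for every $v\ne o$ there is $u<v$ with $h(u)=h(v)-1$.
\end{itemize}

\begin{lemma}\label{lem:local}
Let $h$ be a height function on $Q$ and let $u<v$ in $Q$.
\begin{itemize}
\item[\textup{(a)}] If $h(v)=h(u)+1$, then $\chi(u)\to\chi(v)$.
\item[\textup{(b)}] If $h(v)=h(u)+2$, then at least two types occur among the elements of height $h(u)+1$ between $u$ and $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a saturated chain from $u$ to $v$. By (F1), each step changes the level by $0$ or $\pm1$ modulo $4$. Each step raises the height by $0$, $1$ or $2$, and (H1) excludes $2$.

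In (a), exactly one step changes the height. By (H2) its ends have the colors $\chi(u)$ and $\chi(v)$. These are adjacent, and their levels determine the direction of the edge.

In (b), the chain contains an element $w$ of height $h(u)+1$, and $\gamma(u)\to\gamma(w)\to\gamma(v)$ by~(a). By (F2), some element between $u$ and $v$ has a fourth type. By (H2) its height is $h(u)+1$.
\end{proof}

The next lemma is the key step. It says that a chain in $P$ never moves backwards through the grid.

\begin{lemma}\label{lem:height}
There is a height function on $P$.
\end{lemma}

\begin{proof}
Start with $Q=\{o\}$. Given a height function on $Q\ne P$, we extend it to a minimal element $v$ of $P\setminus Q$. Let $H$ be the largest height of an element below $v$, and let $U$ be the set of elements below $v$ of height $H$. For each $u\in U$ there is an element $u'\ge u$ covered by $v$. It has height $H$, hence the color of $u$. So by (F1), every color in $U$ is equal or adjacent to $\chi(v)$. All elements of $U$ have the same level $\lambda$, and there are three cases.

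\emph{Case 1: $\lambda(v)=\lambda+1$.} Put $h(v)=H+1$. Conditions (H1)--(H3) are immediate.

\emph{Case 2: $\lambda(v)=\lambda$.} Adjacent colors have different levels, so all of $U$ has the color $\chi(v)$. Put $h(v)=H$. Then (H1) and (H2) hold. We have $o\notin U$ because $v$ does not have stage $0$, so (H3) for $v$ follows from (H3) for any element of $U$.

\emph{Case 3: $\lambda(v)=\lambda-1$.} Every color in $U$ is now a child of $c=\chi(v)$. We show that this is impossible. Fix $u\in U$. If $H=0$, then $u=o$, but colors of stage $0$ have no parents. If $H=1$, then $u$ has stage $1$ by Lemma~\ref{lem:local}(a). So $v$ has stage $0$, contrary to the choice of $o$.

Let $H\ge2$. By (H3) some element below $u$ has height $H-2$. By Lemma~\ref{lem:local}(b), two different types occur at height $H-1$ below $u$. So we can choose $w<u$ with $h(w)=H-1$ and $\gamma(w)\ne\gamma(v)$. The colors $a=\chi(w)$ and $c$ have different types and the same level, so they are distinct and non-adjacent. An element strictly between $w$ and $v$ has height $H-1$ or $H$. In the first case its color is $a$ by (H2). In the second case its color is a child of $a$ by Lemma~\ref{lem:local}(a), and a child of $c$ because the element lies in $U$. This contradicts (F1).
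\end{proof}

\begin{proposition}\label{prop:extract}
If $\rho_\ct$ fails in a structure of kind \textup{(M)}, \textup{(C)} or \textup{(D$_k$)} on $(\cg,C)$, then $\ct$ has a solution and $C$ is not generic.
\end{proposition}

\begin{proof}
Let $h$ be a height function on $P$. Say that $v\in P$ \emph{fits} $(x,y)\in\ZZ^2$ if $h(v)=x+y$ and the position of $v$ is that of $o$ plus $(x,y)$, modulo $4$.

By (H3) there is a chain from $o$ to $e$ with one element of each height. By Lemma~\ref{lem:local}(a) its colors form a directed walk in $N$. This walk leads from stage $0$ to stage $s$ or $s'$, so it has at least two edges. Its horizontal and vertical edges trace a monotone lattice path from $(0,0)$ to some point $(m,n)$ with $m+n\ge2$. We have thus assigned to each point $(x,y)$ of this path an element $v_{x,y}$ which fits it, in such a way that
\begin{equation}\label{eq:mono}
v_{x,y}<v_{x+1,y}\quad\text{and}\quad v_{x,y}<v_{x,y+1}
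\end{equation}
whenever both sides are defined.

We extend the assignment to the rectangle $\{0,\dots,m\}\times\{0,\dots,n\}$. Suppose that it is defined on the region between a lower and an upper monotone path from $(0,0)$ to $(m,n)$. If the upper path does not follow the left and top sides of the rectangle, it has consecutive points $(x,y)$, $(x+1,y)$, $(x+1,y+1)$. By Lemma~\ref{lem:local}, the elements of height $x+y+1$ between $v_{x,y}$ and $v_{x+1,y+1}$ have at least two types, all in $\Mid(\gamma(v_{x,y}),\gamma(v_{x+1,y+1}))$. By Lemma~\ref{lem:mid} one of these elements fits $(x,y+1)$. Call it $v_{x,y+1}$. The only neighbors of $(x,y+1)$ in the region are $(x,y)$ and $(x+1,y+1)$, so \eqref{eq:mono} is preserved. The lower path is treated symmetrically. After finitely many steps the rectangle is filled.

By \eqref{eq:mono} and Lemma~\ref{lem:local}(a), the colors at neighboring points are joined by edges of $N$. The positions show that these edges are horizontal and vertical as required. Since $v_{0,0}=o$ has the tile $\tau_0$ and $v_{m,n}=e$ has the tile $\tau_1$, the tiles of the elements $v_{x,y}$ form a solution.

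Finally, since $h(e)\ge2$, Lemma~\ref{lem:local}(b) gives two elements of equal height and different colors. They are incomparable by (H2), so there is more than one critical path from $o$ to $e$.
\end{proof}

\begin{theorem}\label{thm:main}
For each of the kinds \textup{(M)}, \textup{(C)} and \textup{(D$_k$)}, the set of inference rules valid for all structures of that kind is not recursively enumerable, and in particular undecidable. This remains true if one requires $C=0$ and, for kind \textup{(C)}, prescribes the law of the innovations. For maxoids the set is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:build} and~\ref{prop:extract}, in each of these settings $\rho_\ct$ is valid if and only if $\ct$ has no solution. The rule is computable from $\ct$. By Lemma~\ref{lem:halting}, the complement of the halting problem therefore reduces to validity. The rules which are invalid for maxoids are recursively enumerable: by Proposition~\ref{prop:unfold} it suffices to search through all colored DAGs with $C=0$.
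\end{proof}

\begin{corollary}
No sound proof system with a recursively enumerable set of proofs derives all inference rules valid for maxoids. In particular, no finite list of closure properties does. The number of nodes in a smallest counterexample to an invalid rule is not bounded by any computable function of the rule.
\end{corollary}

\begin{proof}
Such a proof system would enumerate the valid rules. A computable bound would make the search in the last proof finite, since Proposition~\ref{prop:unfold} multiplies the number of nodes by at most four.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:extract}, every tiling rule is valid for generic weights. So even for a rule which is known to hold on the maximal cones of all maxoid fans, it is undecidable whether it extends to their faces.
\end{remark}

\section{Decidable Implication Problems for Maxoids}\label{sec:decidable}

This section concerns maxoids only. We first bound the number of ties. We use Courcelle's theorem in the following form \cite{Courcelle,CE}: given $k$ and a monadic second-order sentence about node-colored digraphs, one can decide whether the sentence has a finite model of treewidth at most $k$.

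\begin{theorem}\label{thm:ties}
Given $k\ge1$ and an inference rule, one can decide whether the rule is valid for the maxoids of all weighted DAGs with at most $k$ critical paths between any two nodes. In particular, validity for generic maxoids is decidable.
\end{theorem}

\begin{proof}
Suppose that the rule fails in this class, and apply Proposition~\ref{prop:unfold}. By Lemma~\ref{lem:sub}, the DAG $\cg'$ has at most $k$ directed paths between any two nodes. Each piece of $\cg'$ is a union of at most $k$ directed paths. In a topological order of the piece, at most $k$ edges cross any gap, so its treewidth is at most $k$. Gluing at cut nodes preserves this bound. Hence the rule fails in the class if and only if it fails, with $C=0$, on a colored DAG of treewidth at most $k$ with at most $k$ directed paths between any two nodes.

Apart from the treewidth bound, this is a monadic second-order condition. Reachability and acyclicity are expressible. For $C=0$, critical intervals, forks and collisions are first-order definable from reachability. A directed path in a DAG is determined by its node set, which is a chain whose consecutive elements are joined by edges. So the bound on the number of paths is expressible too.
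\end{proof}

\begin{corollary}
There is no computable function $d$ such that every rule $\rho$ which is invalid for maxoids fails in the relative interior of a cone of codimension at most $d(\rho)$ in some maxoid fan.
\end{corollary}

\begin{proof}
The critical paths are constant on the relative interior of each cone \cite[Section~3]{BFHN}. So the difference of the edge incidence vectors of two critical paths with the same ends is orthogonal to the cone. If the cone has codimension $d$, the critical paths between two nodes give $0/1$-vectors in an affine space of dimension $d$, and there are at most $2^d$ of them. Theorem~\ref{thm:ties} with $k=2^{d(\rho)}$ would then decide validity, contradicting Theorem~\ref{thm:main}.
\end{proof}

We turn to the problems of \cite[Definition~4.1]{BFHN}. The input is a ground set $V$ and statements $\sigma_1,\dots,\sigma_r,\sigma'_1,\dots,\sigma'_t$ about its elements. The \emph{global} problem asks whether every maxoid on $V$ which contains all $\sigma_i$ contains some $\sigma'_j$. In the \emph{local} problem a DAG on $V$ is given as well and only its weights vary. The two \emph{generic} versions admit only generic weights.

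\begin{theorem}\label{thm:conp}
All four problems are coNP-complete, already for $t=1$.
\end{theorem}

\begin{proof}
\emph{Membership.} Critical intervals, genericity and Definition~\ref{def:sep} can be evaluated in polynomial time from rational weights. So it suffices to replace any $C$ by weights of polynomial size with the same critical paths. Introduce unknowns $c'_{wv}$ for the edges, and $d_{uv}$ whenever $u$ is an ancestor of $v$, with $d_{uu}=0$. For each edge $w\to v$ and each ancestor $u$ of $w$, require $d_{uv}-d_{uw}-c'_{wv}$ to be $0$ if $c^\ast_{uv}=c^\ast_{uw}+c_{wv}$, and at least $1$ otherwise. A positive multiple of $(C,C^\ast)$ solves this linear system, so it has a rational solution of polynomial size \cite[Chapter~10]{Schrijver}. In any solution, a path from $u$ to $v$ has weight at most $d_{uv}$, with equality exactly when it is critical for $C$.

\emph{Global hardness.} We adapt the reduction from satisfiability to paths with forbidden pairs~\cite{GMO}. Given a formula in conjunctive normal form, let $V$ consist of all literals and two further nodes $u,v$. Take the premises $\ci uv\kappa$ for each clause $\kappa$ and $\ci x{\bar x}\emptyset$ for each variable $x$, and the conclusion $\ci uv\emptyset$. In a counterexample $u$ and $v$ have a common ancestor $p$. By the premises, $\iv pu\cup\iv pv$ meets every clause and contains no complementary literals. So the formula is satisfiable. Conversely, a satisfying assignment gives a generic counterexample: a directed path from $u$ through all true literals to $v$, with the false literals isolated.

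\emph{Local hardness.} Let $M$ consist of all literals and two nodes $\mathsf t,\mathsf f$. Make every node of $M$ a parent of two sinks $z$ and $z'$. Consider the following pairs $(A,B)$ of subsets of $M$:
\[
(\kappa,\{\mathsf t\})\ \text{for each clause }\kappa,\qquad
(\{\mathsf f\},\{x,\bar x\})\ \text{for each variable }x,\qquad
(\{\mathsf t\},\{\mathsf f\}).
\]
For each pair add a source $a_{AB}$ with children $A\cup B$. Let $\Sigma$ be the set of these sources and let $a_0$ be the source of the last pair. For $a\in\Sigma$, a sink $y$ and $L\subseteq M$ put
\[
\sigma(a,y,L)=\ci ay{L\cup(\Sigma\setminus\{a\})}.
\]
A fork violating this statement has $p=a$. A collision has $p=a$, hence $\ell\in L$, hence $q=a$. In both cases $\iv ay$ avoids $L$. So $\sigma(a,y,L)$ holds exactly when $L$ meets $\iv ay$. Take the premises $\sigma(a_{AB},z,A)$ and $\sigma(a_{AB},z',B)$ for all pairs, and the conclusion $\sigma(a_0,z',\{\mathsf t\})$.

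Given weights, put $\delta_m=c_{mz}-c_{mz'}$ for $m\in M$. If $m\in M\cap\iv az$ and $m'\in M\cap\iv a{z'}$, then
\[
c_{am}+c_{mz}\ge c_{am'}+c_{m'z},\qquad c_{am'}+c_{m'z'}\ge c_{am}+c_{mz'}.
\]
Adding these gives $\delta_m\ge\delta_{m'}$, strictly if $m\notin\iv a{z'}$. A counterexample therefore satisfies
\[
\max_{m\in\kappa}\delta_m\ \ge\ \delta_{\mathsf t}\ >\ \delta_{\mathsf f}\ \ge\ \min(\delta_x,\delta_{\bar x})
\]
for all $\kappa$ and $x$. The literals $m$ with $\delta_m>\delta_{\mathsf f}$ meet every clause and contain no complementary pair, so the formula is satisfiable.

Conversely, fix a satisfying assignment. Put $c_{mz'}=0$ for all $m$. Let $c_{mz}$ be $2$ for true literals, $1$ for $\mathsf t$, $0$ for $\mathsf f$ and $-1$ for false literals. For each pair choose $m\in A$ and $m'\in B$ with $\delta_m=\delta_{m'}+1$. Give the edges from $a_{AB}$ to $m$, to $m'$ and to its other children the weights $0$, $\frac12$ and $-4$, respectively. The only critical path from $a_{AB}$ to $z$ passes through $m$, and the only one to $z'$ through $m'$. This is a generic counterexample.
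\end{proof}

\begin{remark}
The global problem stays in coNP if the DAG may have any number of hidden nodes outside $V$. Given a counterexample, keep $V$ and, for each $\sigma'_j$, the at most two nodes $p,q$ of a fork or collision violating it. Join each kept node $u$ to each kept proper descendant $v$ by an edge of weight $c^\ast_{uv}$. The new critical intervals are the old ones restricted to the kept nodes. So this is a counterexample with at most $|V|+2t$ nodes. Theorem~\ref{thm:main} thus depends on colors standing for sets of nodes.
\end{remark}

The Amalgamation and Strong Spohn properties of \cite{BFHN} are stated in an intermediate format, which our results do not settle.

\begin{problem}
Is validity for maxoids decidable for rules in which the two sides of every statement are single nodes, while set variables occur only in the conditioning sets?
\end{problem}

\appendix

\section{Tilings and Turing Machines}

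The following fact is classical; see \cite{vEB} for its history. We include a proof for the variant used in Section~\ref{sec:tiling}.

\begin{lemma}\label{lem:halting}
From a deterministic Turing machine one can compute a tile system which has a solution if and only if the machine halts on the empty tape.
\end{lemma}

\begin{proof}
Start the machine on cell $0$ of a two-way infinite tape, and regard its state as part of the symbol under the head. This gives a finite alphabet $\mathcal A$ with a blank $\square$ and an initial symbol~$\iota$. It also gives a map $\delta\colon\mathcal A^3\to\mathcal A$, with $\delta(\square,\square,\square)=\square$, which computes the next symbol of a cell from the symbols of its left neighbor, itself and its right neighbor. Add a symbol $\star$, and let $\delta$ return $\star$ exactly when an argument is $\star$ or contains the halting state. Then the machine halts if and only if three consecutive cells carry $\star$ at some time.

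Let $g(x,y)$ be the symbol of cell $x-y$ at time $y$. We have $g(0,0)=\iota$, $g(x,0)=\square$ for $x>0$, $g(x,y)=\square$ for $x<0$, and
\[
g(x,y+1)=\delta\big(g(x-2,y),\,g(x-1,y),\,g(x,y)\big).
\]
A tile is a tuple $(a,b,c,i,j)\in\mathcal A^3\times\{0,1\}^2$ with $a=b=\square$ if $i=0$, and $c=\square$ if $(i,j)=(1,0)$. Its admissible right neighbors are the tiles $(b,c,\ast,1,j)$ and its admissible upper neighbors are the tiles $(\ast,\ast,\delta(a,b,c),i,1)$, where each $\ast$ stands for any symbol. Put $\tau_0=(\square,\square,\iota,0,0)$ and $\tau_1=(\star,\star,\star,1,1)$. By induction on $x+y$, each rectangle has exactly one admissible tiling with $\tau_0$ at the origin, namely
\[
f(x,y)=\big(g(x-2,y),\,g(x-1,y),\,g(x,y),\,\min(x,1),\,\min(y,1)\big).
\]
The tile $\tau_1$ occurs at some point $(m,n)$ if and only if the machine halts, and then $m,n\ge1$.
\end{proof}

\end{document}
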